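\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A short proof of root-$n$ consistency for structure-preserving non-linear PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Virta and Artemiou that the sample operator of MNPCA, a non-linear principal component analysis for matrices, converges at the root-$n$ rate in the Hilbert--Schmidt norm. The usual proofs establish separate rates for the sample mean and the sample second moment and then combine them. Ours needs neither rate. Discarding one non-negative term makes the squared error linear in the estimator, and one conditional mean finishes the computation. Under the original assumptions, this bounds the mean squared error for every sample size, with the best possible constant.
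\end{abstract}

\section{Introduction}

Images and many other kinds of data come as matrices, and it is often desirable to reduce their dimension while keeping the rows and columns apart. Given $p_1 \times p_2$ matrices $X_1, \ldots, X_n$, the linear method (2D)$^2$PCA \cite{zhang2005} does this by forming $A'(X_i - \bar{X})B$, where the columns of $A$ and $B$ are leading eigenvectors of
\begin{align}\label{eq:linear}
    \frac{1}{n}\sum_{i=1}^n (X_i - \bar{X})(X_i - \bar{X})' \quad \mbox{and} \quad \frac{1}{n}\sum_{i=1}^n (X_i - \bar{X})'(X_i - \bar{X}).
\end{align}
Virta and Artemiou \cite{virta2024} introduced a non-linear version, MNPCA, which first turns each $X_i$ into an operator $U_i$ between two reproducing kernel Hilbert spaces (RKHS). A similar feature map has since been used in sufficient dimension reduction \cite{lin2025}. The main theorem on MNPCA \cite[Theorem~1]{virta2024} says that the operator analogues of \eqref{eq:linear} are root-$n$ consistent when the data have a finite fourth moment.

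The purpose of this work is to simplify the proof of that theorem. The obstacle in any proof is that centering at the sample mean makes the summands dependent. We know of three earlier ways around it.

The proof in \cite{virta2024} derives a rate for the sample mean, repeats the argument for the uncentered second moment, transfers the first rate to the product of the mean with its adjoint, and adds up the errors. The shortest earlier argument that we know, and the closest to ours, is the standard one for covariance operators of random vectors \cite[Theorem~5.3]{kwiatkowski2015}, which carries over to operators. It centers the data at the population mean, which shortens the transfer step. It still rests on a law of large numbers with a rate, applied in two different Hilbert spaces, and on recombining the two errors. To reach the mean squared error it also needs the fourth moment of the sample mean, which \cite{kwiatkowski2015} bounds by the Marcinkiewicz--Zygmund inequality. Lastly, one can rescale the estimator into a $U$-statistic, as in the work on kernel PCA in \cite{sterge2021}. The rate then follows by counting overlapping pairs of indices in the manner of Hoeffding \cite{hoeffding1948} and correcting for the rescaling.

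Our proof starts instead from the fact that the estimator and its centering term are both positive semi-definite, so that their inner product is non-negative. This has two consequences:
\begin{enumerate}
    \item The centering term can be dropped because of its sign. Its size is never estimated, and we do not have to show that the sample mean converges.
    \item What remains is the inner product of the estimator with a function of a single observation. Its expectation is read off from one conditional mean, so no law of large numbers or variance formula for sums is used.
\end{enumerate}
The ingredients are classical. In particular, the conditional mean given one observation is the first projection of \cite{hoeffding1948}. We have not seen the positivity step used for this purpose before.

Our contributions are the following. (i) We prove \cite[Theorem~1]{virta2024} from the definitions, with one inequality between inner products and one conditional mean. The standard argument is itself short, so the saving is mainly in the number of estimates. (ii) The same lines give a stronger conclusion, a finite-sample bound on the mean squared error, whose constant we show to be optimal. (iii) As a side remark, we shorten the derivation of the coordinate representation \cite[Theorem~2]{virta2024}.

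Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:population} recalls MNPCA. The main theorem is stated in Section~\ref{sec:asymptotics}, coordinates are treated in Section~\ref{sec:coordinate}, and Section~\ref{sec:discussion} comments on the scope of the argument. The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}

Let $\kappa_1, \kappa_2$ be continuous, symmetric and positive semi-definite kernels on $\mathbb{R}^{p_1}, \mathbb{R}^{p_2}$, and let $\mathcal{H}_1, \mathcal{H}_2$ be their real, separable RKHS. A kernel is \emph{odd} if $\kappa(-x,y) = -\kappa(x,y)$ for all $x,y$, and \emph{even} if $\kappa(-x,y) = \kappa(x,y)$ for all $x,y$. For $f \in \mathcal{H}_1$ and $g \in \mathcal{H}_2$, we write $f \otimes g$ for the operator $h \mapsto \langle g,h \rangle_{\mathcal{H}_2} f$.

Inner products and norms without a subscript are the Hilbert--Schmidt ones, $\langle A,B \rangle = \mathrm{tr}(A^*B)$, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. We have $\|f \otimes g\| = \|f\|_{\mathcal{H}_1}\|g\|_{\mathcal{H}_2}$. Hilbert--Schmidt operators $A,B:\mathcal{H}_2 \to \mathcal{H}_1$ satisfy $\|AB^*\| \leq \|A\|\|B\|$ and, by the cyclicity of the trace,
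\begin{align}\label{eq:positive}
    \langle AA^*, BB^* \rangle = \|A^*B\|^2 \geq 0.
\end{align}
Means and conditional means of random operators are Bochner integrals in the Hilbert--Schmidt norm.

\section{MNPCA}\label{sec:population}

Let $X$ be a random $p_1 \times p_2$ matrix. The following are Assumptions 1, 2, 3 and 5 of \cite{virta2024}, which are exactly the hypotheses of its main theorem.

\begin{assumption}\label{assu:parity}
The two kernels have the same parity: both are odd or both are even.
\end{assumption}

\begin{assumption}\label{assu:simple}
There is a fixed $r$ such that, almost surely, $X$ has exactly $r$ non-zero singular values and these are distinct.
\end{assumption}

\begin{assumption}\label{assu:bounded}
For some constants $C_1, C_2$, we have $\kappa_1(u,u) < C_1$ and $\kappa_2(v,v) < C_2$ whenever $u$ and $v$ are unit vectors.
\end{assumption}

\begin{assumption}\label{assu:moment}
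The moment $\E\|X\|_{\mathrm{op}}^4$ is finite.
\end{assumption}

Given a singular value decomposition $X = \sum_{j=1}^r \sigma_j u_j v_j'$, define
\begin{align*}
    U \equiv U(X) := \sum_{j=1}^r \sigma_j \, \kappa_1(\cdot,u_j) \otimes \kappa_2(\cdot,v_j).
\end{align*}
Assumption~\ref{assu:simple} determines each pair $(u_j,v_j)$ up to a common sign, which does not affect $U$ by Assumption~\ref{assu:parity}. The map $X \mapsto U(X)$ is continuous on the matrices described in Assumption~\ref{assu:simple}, and hence measurable. Indeed, the kernels are continuous, and along a convergent sequence of matrices every subsequential limit of the decompositions is a decomposition of the limit. Finally,
\begin{align}\label{eq:norm}
    \|U\| \leq \sum_{j=1}^r \sigma_j \{\kappa_1(u_j,u_j)\kappa_2(v_j,v_j)\}^{1/2} \leq r(C_1C_2)^{1/2}\|X\|_{\mathrm{op}},
\end{align}
so $\E\|U\|^4 < \infty$. We may therefore set
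\begin{align*}
    Y := U - \E(U), \qquad H_1 := \E(YY^*), \qquad H_2 := \E(Y^*Y).
\end{align*}
The MNPCA components of $X$ are $\langle a_k, Yb_\ell \rangle_{\mathcal{H}_1}$, where $a_k$ and $b_\ell$ run over leading eigenvectors of $H_1$ and $H_2$.

\section{Sample consistency}\label{sec:asymptotics}

Let $X_1, \ldots, X_n$ be independent copies of $X$, put $U_i := U(X_i)$ and let $\bar{U}$ be the average of the $U_i$. The estimator of $H_1$ is
\begin{align*}
    H_{n1} := \frac{1}{n}\sum_{i=1}^n (U_i - \bar{U})(U_i - \bar{U})^*.
\end{align*}
We treat only $H_1$, since replacing $U$ by $U^*$ gives the results for $H_2$. The error is governed by the constant
\begin{align*}
    M := \E\|YY^*\|^2 \leq \E\|Y\|^4 \leq 16\, r^4 (C_1C_2)^2\, \E\|X\|_{\mathrm{op}}^4 < \infty.
\end{align*}

\begin{theorem}\label{theo:main}
Under Assumptions \ref{assu:parity}--\ref{assu:moment}, for every $n \geq 1$,
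\begin{align*}
    \E\|H_{n1} - H_1\|^2 \leq \frac{M}{n}.
\end{align*}
In particular, $\|H_{n1} - H_1\| = \mathcal{O}_p(1/\sqrt{n})$ as $n \to \infty$.
\end{theorem}

The last sentence is \cite[Theorem~1]{virta2024}. The remaining results are complements, and none of them is used in proving Theorem~\ref{theo:main}.

If $\E(U)$ were known and used in place of $\bar{U}$, the mean squared error would be exactly $(M - \|H_1\|^2)/n$; see, e.g., \cite[Appendix~E]{puchkin2023} for the vector case. Almost the same quantity bounds the error of $H_{n1}$ from below.

\begin{proposition}\label{prop:lower}
Under Assumptions \ref{assu:parity}--\ref{assu:moment},
\begin{align*}
    \E\|H_{n1} - H_1\|^2 \geq \Big(1 - \frac{1}{n}\Big)^2 \, \frac{M - \|H_1\|^2}{n}.
\end{align*}
Moreover, there is no universal $\gamma < 1$ for which $M/n$ can be replaced by $\gamma M/n$ in Theorem~\ref{theo:main}, even for large $n$ only.
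\end{proposition}

Theorem~\ref{theo:main} passes to the eigenvectors by a standard perturbation argument \cite[Lemma~4.3]{bosq2000}, which we reproduce in the Appendix. The result contains \cite[Corollary~1]{virta2024} and does not require $H_1$ to have finite rank.

\begin{corollary}\label{cor:eigen}
Let Assumptions \ref{assu:parity}--\ref{assu:moment} hold. Suppose that the $k$th largest eigenvalue $\lambda_k$ of $H_1$ is positive and simple, and let $\delta > 0$ be at most its distance to the rest of the spectrum. If $a_k$ and $a_{nk}$ are $k$th unit eigenvectors of $H_1$ and $H_{n1}$ with $\langle a_k, a_{nk} \rangle_{\mathcal{H}_1} \geq 0$, then
\begin{align*}
    \E\|a_{nk} - a_k\|_{\mathcal{H}_1}^2 \leq \frac{8M}{\delta^2 n}.
\end{align*}
\end{corollary}

\section{Coordinate representation}\label{sec:coordinate}

For computation, \cite{virta2024} works in two finite-dimensional subspaces. Write $X_i = \sum_{j=1}^r \sigma_{ij}u_{ij}v_{ij}'$ for the singular value decompositions, and let
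\begin{align*}
    k_1(\cdot) := (\kappa_1(\cdot,u_{11}), \ldots, \kappa_1(\cdot,u_{n1}))', \qquad k_2(\cdot) := (\kappa_2(\cdot,v_{11}), \ldots, \kappa_2(\cdot,v_{n1}))'.
\end{align*}
For $s = 1,2$, the entries of $k_s$ span a subspace $\mathcal{H}_{ns}$ of $\mathcal{H}_s$ and have a Gram matrix $K_s$, which \cite{virta2024} assumes to be invertible. The algorithm is sample MNPCA with each $U_i$ replaced by its compression, that is, its restriction to $\mathcal{H}_{n2}$ followed by the orthogonal projection onto $\mathcal{H}_{n1}$.

\begin{proposition}\label{prop:coordinate}
Let $F_i := \sum_{j=1}^r \sigma_{ij}k_1(u_{ij})k_2(v_{ij})'$. If $K_1$ and $K_2$ are invertible, the components produced by the algorithm are the (2D)$^2$PCA components of the matrices
\begin{align*}
    G_i := K_1^{-1/2}F_iK_2^{-1/2}, \qquad i = 1, \ldots, n.
\end{align*}
\end{proposition}

Substituting $G_i$ for $X_i$ in \eqref{eq:linear} gives the matrices $P_1, P_2$ of \cite[Theorem~2]{virta2024}, so this is a restatement of that theorem. Our proof takes orthonormal bases from the outset, which removes the need to compute coordinates of adjoints or to solve a constrained maximization problem.

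\section{Discussion}\label{sec:discussion}

We close with two remarks on scope. Firstly, the proof of Theorem~\ref{theo:main} uses the kernels and the singular value decomposition only to know that the $U_i$ are independent, identically distributed Hilbert--Schmidt operators with a finite fourth moment. It thus applies to any other fixed feature map with this property, including those of (2D)$^2$PCA and ordinary kernel PCA.

Secondly, Theorem~\ref{theo:main}, like the original result, concerns $H_{n1}$ on the full space $\mathcal{H}_1$. A rate for the compressed estimator of Section~\ref{sec:coordinate} would also have to account for the error made in projecting onto $\mathcal{H}_{n1}$ and $\mathcal{H}_{n2}$. We do not address that question here.

\appendix

\section{Proofs of theoretical results}

Throughout, we write $H := H_1$, $H_n := H_{n1}$, $c := 1 - 1/n$ and $Y_i := U_i - \E(U)$, and $\bar{Y}$ is the average of the $Y_i$. The operator $D := Y_1Y_1^* - H$ has mean zero, so that $\|H\|^2 + \E\|D\|^2 = M$. Every product $Y_iY_j^*$ is square-integrable by \eqref{eq:norm} and Assumption~\ref{assu:moment}, so all expectations below exist.

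\begin{proof}[Proof of Theorem \ref{theo:main}]
We have $H_n = (1/n)\sum_i Y_iY_i^* - \bar{Y}\bar{Y}^*$. By its definition $H_n$ is an average of operators of the form $AA^*$, so $\langle H_n, \bar{Y}\bar{Y}^* \rangle \geq 0$ by \eqref{eq:positive}. As $H_n$ is symmetric in the observations,
\begin{align}\label{eq:drop}
    \E\|H_n\|^2 \leq \frac{1}{n}\sum_{i=1}^n \E\langle H_n, Y_iY_i^* \rangle = \E\langle H_n, H + D \rangle.
\end{align}
Now condition on $Y_1$. In $\bar{Y}\bar{Y}^* = n^{-2}\sum_{i,j}Y_iY_j^*$, each term with $i \neq j$ has conditional mean zero, because one of its factors is centered and independent of the pair formed by $Y_1$ and the other factor. Hence
\begin{align}\label{eq:conditional}
    \E(H_n \mid Y_1) = \Big(\frac{1}{n} - \frac{1}{n^2}\Big)\sum_{i=1}^n \E(Y_iY_i^* \mid Y_1) = c\,(H + D/n).
\end{align}
Expanding the square, and using \eqref{eq:drop} and then \eqref{eq:conditional}, we get
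\begin{align*}
    \E\|H_n - H\|^2 &\leq \|H\|^2 + \E\langle H_n, D - H \rangle \\
    &= \|H\|^2 + c\,\E\langle H + D/n, D - H \rangle
    = \frac{\|H\|^2 + c\,\E\|D\|^2}{n} \leq \frac{M}{n}.
\end{align*}
By Markov's inequality, $\mathrm{P}(\sqrt{n}\,\|H_n - H\| \geq t) \leq M/t^2$ for all $n$ and $t > 0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $v := \E\|D\|^2 = M - \|H\|^2$ and $\bar{D} := (1/n)\sum_i Y_iY_i^* - H$. Independence gives $\E\|\bar{D}\|^2 = v/n$, while symmetry and \eqref{eq:conditional} give $\E\langle H_n - H, \bar{D} \rangle = \E\langle H_n, D \rangle = cv/n$. Thus
\begin{align*}
    0 \leq \E\|H_n - H - c\bar{D}\|^2 = \E\|H_n - H\|^2 - c^2v/n,
\end{align*}
which is the lower bound.

For the second claim, take $p_1 = p_2 = 1$ and linear kernels, so that $U$ is identified with the scalar $X$. Let $X$ be symmetric, with $|X| = 1$ with probability $\varepsilon \in (0,1)$ and $|X| = \varepsilon$ otherwise. All four assumptions hold, $H = \E X^2 \leq 2\varepsilon$ and $M = \E X^4 \geq \varepsilon$. The lower bound gives $\liminf_n n\,\E\|H_n - H\|^2 \geq (1 - 4\varepsilon)M$, and $\varepsilon$ is arbitrary.
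\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eigen}]
Let $\lambda_{nk}$ be the $k$th largest eigenvalue of $H_n$. Weyl's inequality for compact positive semi-definite operators states that $|\lambda_{nk} - \lambda_k| \leq \|H_n - H\|_{\mathrm{op}}$. With $t := \langle a_k, a_{nk} \rangle_{\mathcal{H}_1} \in [0,1]$, expanding $a_{nk}$ in an eigenbasis of $H$ yields
\begin{align*}
    \delta(1 - t^2)^{1/2} \leq \|Ha_{nk} - \lambda_ka_{nk}\|_{\mathcal{H}_1} \leq \|H - H_n\|_{\mathrm{op}} + |\lambda_{nk} - \lambda_k| \leq 2\|H_n - H\|.
\end{align*}
Therefore $\|a_{nk} - a_k\|_{\mathcal{H}_1}^2 = 2(1 - t) \leq 2(1 - t^2) \leq 8\|H_n - H\|^2/\delta^2$, and Theorem~\ref{theo:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coordinate}]
The entries of $e_s := K_s^{-1/2}k_s$ have the identity as their Gram matrix, so they form an orthonormal basis of $\mathcal{H}_{ns}$. By the reproducing property, $\langle f, U_ig \rangle_{\mathcal{H}_1} = \sum_j \sigma_{ij}f(u_{ij})g(v_{ij})$. The matrix of the compressed $U_i$ in these bases is therefore $\sum_j \sigma_{ij}e_1(u_{ij})e_2(v_{ij})' = G_i$. In orthonormal bases, inner products are Euclidean and adjoints are transposes. Hence the two eigenproblems and the components are those of (2D)$^2$PCA for $G_1, \ldots, G_n$.
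\end{proof}

\begin{thebibliography}{9}

\bibitem{zhang2005}
D.~Zhang and Z.-H. Zhou, ``(2D)$^2$PCA: Two-directional two-dimensional PCA for efficient face representation and recognition,'' {\em Neurocomputing}, vol.~69, no.~1--3, pp.~224--231, 2005.

\bibitem{virta2024}
J.~Virta and A.~Artemiou, ``Structure-preserving non-linear PCA for matrices,'' {\em IEEE Transactions on Signal Processing}, vol.~72, pp.~3658--3668, 2024. Results are numbered as in the October 2023 preprint, arXiv:2310.06485.

\bibitem{lin2025}
D.~Lin, B.~Li, and L.~Xue, ``Structure-preserving nonlinear sufficient dimension reduction for tensors,'' arXiv:2512.20057, 2025.

\bibitem{kwiatkowski2015}
E.~Kwiatkowski and J.~Mandel, ``Convergence of the square root ensemble Kalman filter in the large ensemble limit,'' {\em SIAM/ASA Journal on Uncertainty Quantification}, vol.~3, no.~1, pp.~1--17, 2015. arXiv:1404.4093.

\bibitem{sterge2021}
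N.~Sterge and B.~Sriperumbudur, ``Statistical optimality and computational efficiency of Nystr\"om kernel PCA,'' arXiv:2105.08875, 2021.

\bibitem{hoeffding1948}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' {\em Annals of Mathematical Statistics}, vol.~19, no.~3, pp.~293--325, 1948.

\bibitem{puchkin2023}
N.~Puchkin, F.~Noskov, and V.~Spokoiny, ``Sharper dimension-free bounds on the Frobenius distance between sample covariance and its expectation,'' arXiv:2308.14739, 2023.

\bibitem{bosq2000}
D.~Bosq, {\em Linear Processes in Function Spaces: Theory and Applications}. Springer, 2000.

\end{thebibliography}

\end{document}
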